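# A sharp smooth-fit criterion for one-dimensional optimal switching with smooth data and countably many regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal switching of a scalar, possibly degenerate, diffusion among finitely or countably many regimes. The coefficients and profits have uniformly bounded first and second derivatives, the costs $g_{ij}$ are positive bounded constants obeying the triangle inequality, and the discount rate is large. We prove that the value function of regime $i$ is differentiable at $x$ for all such profits if and only if the infimum of $(g_{ij}+g_{ji})/\sigma_j^2(x)$, over the regimes with $\sigma_j(x)\ne0$, is zero. We give a modulus of continuity for the derivative. It is attained at every entry threshold of an idle regime at which the other regimes run at a uniform loss, and it can be arbitrarily poor. In a model with constant coefficients and affine profits, the value function is $C^1$ while its second derivative blows up on a Cantor set, and its first derivative can fail to be absolutely continuous.

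**Key words:** Optimal switching, smooth-fit principle, degenerate diffusion, optimal regularity, Cantor set.

**MSC Classification (2020):** 60G40, 93E20, 49N60, 28A80.

## 1 Introduction

A controller steers a real process
$$dX_t=b_{I_t}(X_t)\,dt+\sigma_{I_t}(X_t)\,dW_t$$
by choosing a piecewise constant regime $I_t$. She earns $f_{I_t}(X_t)$ per unit of time and pays $g_{ij}$ to pass from regime $i$ to regime $j$. Let $v_i(x)$ be her best expected discounted gain from state $x$ and regime $i$.

Pham [12] proved that the $v_i$ are $C^1$ when the data are Lipschitz, the discount rate is large, the regimes are finitely many, and no volatility vanishes. Finiteness provides, at each switching point, an optimal target regime in which one then stays for a while [12, Lemma 4.2]. The volatility of the current regime then excludes a corner. Bayraktar and Egami [2] obtain smooth fit in two-regime problems through concave majorants. For finite elliptic systems with smooth data, $C^{1,1}$ regularity is studied in [7], [11] and [1]; the last paper has a planar counterexample with a vanishing loop cost. For degenerate equations, Federico, Ferrari and Rosestolato [8] show that semiconvex supersolutions are differentiable along the range of the diffusion coefficient. Applied to $v_i$, this again requires $\sigma_i(x)\neq0$. Fuhrman and Morlais [9] allow infinitely many regimes and represent the value by a backward equation. We know of no earlier smooth-fit criterion for that setting.

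Here we drop both finiteness and nondegeneracy, and determine what remains of the theorem of [12]. We take the data uniformly of class $C^2$, because for Lipschitz profits the theorem fails as soon as finiteness alone is dropped (Remark 2.2). A regime without noise can then inherit smooth fit from other regimes. This is guaranteed exactly when their noise can be borrowed at a round-trip cost that is negligible against its variance (Theorem 2.1). The same costs give a modulus of continuity for $v_i'$. For an idle regime we prove the matching lower bound, at all small scales, at every entry threshold where the other regimes run at a uniform loss (Theorem 2.2). Every concave modulus occurs.

Inherited smooth fit can look very different from the classical kind. In a model with Brownian regimes and affine profits, each new regime replaces a corner of the value function by two smaller ones, and the limit is $C^1$ across a Cantor set (Theorem 2.3). At all but countably many points of this set there is no optimal target regime and no optimal control. For suitable costs, the value function is $C^1$ but belongs to no space $W^{2,s}_{\rm loc}$, $s\ge1$.

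Several ingredients come from earlier work. Semiconvexity estimates are classical [10], and they are combined with a supersolution inequality in [8]. Theorem 2.2 is an analogue of the nondegeneracy lemma for the obstacle problem [3]. The waiting interval around a point of indifference between two projects is studied in [5]. Section 5 iterates it, in a way that recalls de Rham's corner cutting [6].

Section 2 gives the assumptions and results. Section 3 collects the tools from dynamic programming. The criterion and the modulus are established in Section 4, and the Cantor set is constructed in Section 5.

## 2 Formulation, assumptions and results

The state space is $\mathbb R$. The set of regimes $\mathbb I$ is finite or countable and has at least two elements. We assume throughout:

**(A1)** $b_j,\sigma_j\in C^2(\mathbb R)$, $\ \sup_j(|b_j(0)|+|\sigma_j(0)|)<\infty$, and $|b_j'|,|b_j''|,|\sigma_j'|,|\sigma_j''|\le L$. The discount rate satisfies $\rho>2L+3L^2$.

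**(A2)** $f_j\in C^2(\mathbb R)$ and $\sup_j(|f_j(0)|+\|f_j'\|_\infty+\|f_j''\|_\infty)<\infty$.

**(A3)** The constants $g_{ij}$ are bounded, $g_{ii}=0$, $g_{ij}>0$ for $i\ne j$, and $g_{ik}\le g_{ij}+g_{jk}$.

For constant coefficients any $\rho>0$ is allowed.

Let $W$ be a Brownian motion on a filtered space satisfying the usual conditions. A control $\alpha=(\tau_n,\kappa_n)_{n\ge1}$ consists of stopping times $\tau_n\to\infty$, strictly increasing while finite, and of $\mathcal F_{\tau_n}$-measurable regimes $\kappa_n\ne\kappa_{n-1}$. We put $\tau_0=0$, $\kappa_0=i$, $X_0=x$, and $I_t=\kappa_n$ on $[\tau_n,\tau_{n+1})$. Then
$$J(x,i,\alpha)=E\Big[\int_0^\infty e^{-\rho t}f_{I_t}(X_t)\,dt-\sum_{n\ge1}e^{-\rho\tau_n}g_{\kappa_{n-1}\kappa_n}\Big],\qquad v_i(x)=\sup_\alpha J(x,i,\alpha).$$
By Lemma 3.1 below, the one-sided derivatives $v'_{i,\pm}$ exist everywhere. We write $\mathcal L_jw=\frac12\sigma_j^2w''+b_jw'$. The notation $A\asymp B$ means that $A/B$ stays between two positive constants.

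Define the round-trip cost $\gamma_{ij}=g_{ij}+g_{ji}$ and, for $r\geq0$,
$$\omega_i(x,r)=1\wedge\inf_{j:\ \sigma_j(x)\ne0}\left(\frac{\sqrt{\gamma_{ij}}}{|\sigma_j(x)|}+\frac{r}{\sigma_j^2(x)}\right),\qquad\inf\emptyset=\infty .$$

**Theorem 2.1.** *Assume (A1)–(A3).*

1. *For $|x|\le R$, $|y-x|\le1$ and all choices of signs,*
$$|v'_{i,\pm}(y)-v'_{i,\pm}(x)|\le C\,\omega_i(x,|y-x|).\tag{2.1}$$
*The constant $C$ depends only on $R$, $\rho$ and the bounds in (A1)–(A2).*
2. *Fix the dynamics, the costs, $\rho$, a regime $i$ and a point $x_0$. Then $v_i$ is differentiable at $x_0$ for every family of profits satisfying (A2) if and only if $\omega_i(x_0,0)=0$.*

**Remark 2.1.** If $\mathbb I$ is finite, the criterion reduces to $\sigma_i(x_0)\ne0$, and the term $j=i$ in (2.1) gives $C^{1,1}$ regularity. For an infinite example, take $\mathbb I=\mathbb Q\cap[0,1]$, $g_{jk}=|j-k|$ and $\sigma_j=j^{1/p}$. The noiseless regime $0$ has smooth fit for all profits exactly when $p>2$, and then $\omega_0(x,r)\asymp r^{(p-2)/(p+2)}$ for small $r$.

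Call regime $i$ *idle* if $b_i=\sigma_i=f_i=0$, so that $v_i\ge0$. Call $x_*$ an *entry threshold* if $v_i$ vanishes identically on some interval $[x_*-a,x_*]$, $a>0$, but on no interval $[x_*,x_*+a]$, $a>0$.

**Theorem 2.2.** *Assume (A1)–(A3) and let $i$ be idle.*

1. *At every entry threshold $x_*$ with $\sup_{j\ne i}\big(f_j(x_*)+\rho g_{ji}\big)<0$,*
$$v_i(x_*+r)\asymp r\,\omega_i(x_*,r)\qquad\text{for all small }r>0.\tag{2.2}$$
2. *Suppose that the drifts vanish, the volatilities are constant and $\omega_i(\cdot,0)=0$. Then such a threshold exists for the profits $f_j(x)=x-\rho g_{ji}$, $j\ne i$.*
3. *Let $\psi$ be continuous, concave and nondecreasing on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$. There is a model as in part 2 with $v_i\in C^1$ and $v_i(x_*+r)\asymp r\psi(r)$ for small $r>0$.*

Our last result concerns the following model. The regimes are two projects $+$ and $-$, an idle regime $0$, and Brownian regimes $n=1,2,\dots$. The drifts vanish, $\rho=1/2$, and
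$$\begin{gathered}\sigma_\pm=\sigma_0=0,\qquad f_\pm(x)=1\pm x/2,\qquad f_0=0,\qquad f_n=-c_n/4,\\ g_{jk}=(c_j+c_k)/2\quad(j\ne k),\qquad c_\pm=2,\qquad c_0=0.\end{gathered}\tag{2.3}$$
The constants $\sigma_n,c_n$, $n\ge1$, satisfy
$$0<\sigma_{n+1}\le\sigma_n/2,\qquad0<c_n\le1,\qquad\inf_{n\geq1} c_n/\sigma_n^2=0.\tag{2.4}$$
Assumptions (A1)–(A3) hold.

**Theorem 2.3.** *Consider the model (2.3)–(2.4).*

1. *The function $v_0$ is $C^1$. There is a Cantor set $K$ of Lebesgue measure zero such that $v_0$ is real analytic off $K$ and $v_0''$ is unbounded near each point of $K$. For all but countably many $x\in K$, the supremum in $v_0(x)=\sup_{j\ne0}(v_j(x)-g_{0j})$ is not attained, and no control is optimal from $(x,0)$.*
2. *Let $\sigma_n=q^n$ and $c_n=q^{pn}$, where $p>2$, $0<q\le1/10$ and $q^{p-2}\le1/9$. Put*
$$\beta=\frac{p-2}{p+2},\qquad d_K=\frac{2\log2}{(p+2)\log(1/q)}.$$
*Then $v_0'(x+r)-v_0'(x-r)\asymp r^\beta$ for $x\in K$ and small $r>0$, and $K$ has Hausdorff dimension $d_K$. For $s\ge1$, we have $v_0\in W^{2,s}_{\rm loc}$ if and only if $s<(1-d_K)/(1-\beta)$.*
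3. *For some sequences satisfying (2.4), the continuous function $v_0'$ is not locally absolutely continuous.*

For instance, $\sigma_n=16^{-n}$ and $c_n=\sigma_n^3$ give Hölder exponent $1/5$, dimension $1/10$ and critical Sobolev exponent $9/8$.

**Remark 2.2.** Assumption (A2) cannot be weakened to the Lipschitz condition of [12]. Take $\mathbb I=\{1,2,\dots\}$, $b_j=0$, $\sigma_j=1/j$, unit costs, $f_1=-|x|-\rho$, and $f_j=-|x|$ for $j\ge2$. Under any control $E|X_t|\ge|x|$, and $\int_0^{\tau_1}\rho e^{-\rho t}dt+e^{-\rho\tau_1}=1$. Hence $v_1\le-|x|/\rho-1$. Switching at once to a regime $j\to\infty$ gives equality. So $v_1$ has a corner, although every regime is nondegenerate.

## 3 Semiconvexity, dynamic programming and comparison

The letter $C$ denotes constants that may change from line to line. The first lemma is standard, and is proved in the appendix.

**Lemma 3.1.** *There is a constant $C_0$, depending only on $\rho$ and the bounds in (A1)–(A2), with the following properties. Under any control, $EX_t^2\le C_0e^{\rho t}(1+x^2)$. Moreover $|v_i(0)|\le C_0$, $v_i$ is $C_0$-Lipschitz, and $v_i(x)+C_0x^2$ is convex.*

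For a finite set $F\subset\mathbb I$ containing $i$, let $v_i^F$ be the value when only regimes in $F$ are allowed. The dynamic programming principle ([13], [12, Section 3]) does not require nondegeneracy. It states that
$$v_i^F(x)=\sup_\alpha E\Big[\int_0^\tau e^{-\rho t}f_{I_t}(X_t)dt+e^{-\rho\tau}v^F_{I_\tau}(X_\tau)-\sum_{n\geq1:\,\tau_n\le\tau}e^{-\rho\tau_n}g_{\kappa_{n-1}\kappa_n}\Big],\tag{3.1}$$
where $\alpha$ is $F$-valued and the stopping time $\tau$ may depend on $\alpha$.

We have $v_i^F\uparrow v_i$ as $F\uparrow\mathbb I$. Indeed, given a control, cancel all switches from the first time $\tau^F$ at which it calls for a regime outside $F$. This does not increase the costs. It changes the expected running profit by at most $C\int_0^\infty e^{-\rho t/2}P(\tau^F\le t)^{1/2}dt$, which tends to zero because $\tau^F\to\infty$ almost surely.

Let $\xi$ be the diffusion started at $x$ and kept in regime $j$. In (3.1), take an immediate switch or no switch, and let $F\uparrow\mathbb I$. For all bounded stopping times $\tau$ we get
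$$v_i\ge v_j-g_{ij},\tag{3.2}$$
$$v_j(x)\ge E\Big[\int_0^\tau e^{-\rho t}f_j(\xi_t)dt+e^{-\rho\tau}v_j(\xi_\tau)\Big].\tag{3.3}$$

**Lemma 3.2.** *Let $O$ be $\mathbb R$ or a bounded open interval. Let the functions $w_j$ be Lipschitz on $\bar O$, uniformly in $j$, with $w_j\ge w_k-g_{jk}$ on $\bar O$ and $w_j\ge v_j$ on $\partial O$. Suppose that, for each $j$, $\rho w_j-\mathcal L_jw_j\ge f_j$ in $O$ in one of the following senses:*

- *$w_j$ is $C^2$ and the inequality holds everywhere;*
- *$b_j=0$, $\sigma_j$ is a nonzero constant, $w_j'$ is locally Lipschitz, and the inequality holds almost everywhere;*
- *$b_j=\sigma_j=0$ and $\rho w_j\ge f_j$.*

*Then $v_j\le w_j$ on $O$. If $O=\mathbb R$, then $J(x,i,\alpha)<w_i(x)$ for every control which, with positive probability, switches from some $j$ to some $k$ at a point where $w_j>w_k-g_{jk}$.*

**Proof.** In all three cases Itô's formula applies between switching times. Up to the exit time $\tau_O$ from $O$, it gives
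$$\int_0^te^{-\rho s}f_{I_s}(X_s)ds+e^{-\rho t}w_{I_t}(X_t)-\sum_{n\geq1:\,\tau_n\le t}e^{-\rho\tau_n}g_{\kappa_{n-1}\kappa_n}=w_i(x)+N_t-A_t.$$
Here $N$ is a martingale with $N_0=0$, and $A$ is nonnegative and nondecreasing. At a switch from $j$ to $k$, the process $A$ jumps by $e^{-\rho t}(w_j-w_k+g_{jk})(X_t)$.

If $O=\mathbb R$, take expectations and let $t\to\infty$. By Lemma 3.1, $J(x,i,\alpha)=w_i(x)-EA_\infty$, which gives both claims. If $O$ is bounded, (3.1) with $\tau=\tau_O\wedge T$ gives $v_i^F\le w_i+Ce^{-\rho T}$. Let $T\to\infty$ and then $F\uparrow\mathbb I$. $\square$

## 4 The smooth-fit criterion and its modulus

Both lower bounds use one family of barriers, in which an arbitrary cost matrix enters only through the costs to and from regime $i$. Fix a smooth convex function $\varphi$, equal to $0$ on $(-\infty,-2]$ and to $1+t$ on $[0,\infty)$. A symmetric mollification of $(1+t)^+$ will do. Set
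$$\Phi(z,\gamma)=\gamma\,\varphi(z/\gamma),\qquad z\in\mathbb R,\ \gamma>0.$$

**Lemma 4.1.** *We have $\Phi(z,\gamma)\ge(z+\gamma)^+$, with equality if $z\le-2\gamma$ or $z\ge0$. Moreover*
$$0\le\Phi_z\le1,\qquad0\le\Phi_\gamma\le1,\qquad|D^2\Phi|\le\frac C\gamma\,1_{\{-2\gamma\le z\le0\}}.$$
*For $i\in\mathbb I$, $z\in\mathbb R$ and $\delta>0$, the numbers $w_j=\Phi(z,\gamma_{ij}+\delta)-g_{ji}$ satisfy $w_j\ge w_k-g_{jk}$.*

**Proof.** The first claim follows from convexity. With $t=z/\gamma$, we have $\Phi_z=\varphi'(t)$ and $\Phi_\gamma=\varphi(t)-t\varphi'(t)$. The latter increases from $0$ to $1$, since its derivative in $t$ is $-t\varphi''(t)\ge0$. The second derivatives of $\Phi$ are $\varphi''(t)/\gamma$ multiplied by $1$, $-t$ or $t^2$.

Finally, the mean value theorem gives $\lambda\in[0,1]$ such that
$$w_k-w_j=\lambda(\gamma_{ik}-\gamma_{ij})+g_{ji}-g_{ki}=\lambda(g_{ik}-g_{ij})+(1-\lambda)(g_{ji}-g_{ki}).$$
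This is at most $g_{jk}$ by (A3). $\square$

**Proof of Theorem 2.1.**

**1. The estimate.** By reflection we may assume $r=y-x\ge0$. Let $u(z)=v_i(z)+C_0z^2$ and $\theta=u'_+(y)-u'_-(x)\in[0,C]$. Convexity gives
$$u(z)\ge u(x)+u'_-(x)(z-x)+\theta(z-y)^+,\qquad z\in\mathbb R.\tag{4.1}$$
Fix $j$ with $s=|\sigma_j(x)|>0$, and let $\xi$ be as in (3.3). For $t\le1$, (A1) yields
$$|E\xi_t-x|+E(\xi_t-x)^2+E|\xi_t-x-\sigma_j(x)W_t|\le Ct.$$
Since $EW_t^+=\sqrt{t/2\pi}$, it follows that $E(\xi_t-y)^+\ge s\sqrt t/3-r-Ct$.

By (3.3), $Ev_j(\xi_t)\le v_j(x)+Ct$. Applying (3.2) in both directions, we obtain $Eu(\xi_t)\le u(x)+\gamma_{ij}+Ct$. Now take $z=\xi_t$ in (4.1) and take expectations:
$$\theta s\sqrt t/3\le\gamma_{ij}+\theta r+C_1t,\qquad0\le t\le1.$$
Enlarge $C_1$ so that $\theta s\le6C_1$, and choose $\sqrt t=\theta s/(6C_1)$. Then
$$\theta^2s^2\le36C_1(\gamma_{ij}+\theta r),\qquad\text{so}\qquad\theta\le C\Big(\frac{\sqrt{\gamma_{ij}}}s+\frac r{s^2}\Big).$$
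Thus $\theta\le C\omega_i(x,r)$. Also $r\le C\omega_i(x,r)$, because the $\sigma_j(x)$ are bounded. The left side of (2.1) is at most $\theta+2C_0r$, so (2.1) holds. The case $y=x$ proves sufficiency in part 2.

**2. Necessity.** Suppose $\omega_i(x_0,0)>0$. After a translation and possibly a reflection, we have $x_0=0$ and $b_i(0)\le0$. The hypothesis gives $\sigma_j^2(0)\le C\gamma_{ij}$ for all $j$. In particular $\sigma_i(0)=0$. We construct profits for which $v_i(x)=x^+$.

For $0<\delta\le1$, put $\Gamma_j=\gamma_{ij}+\delta$ and $w_j^\delta(x)=\Phi(x,\Gamma_j)-g_{ji}$. By Lemma 4.1,
$$b_j(x)\Phi_z\le b_j(0)^++L(\Phi+2\Gamma_j),\qquad\sigma_j^2(x)\Phi_{zz}\le C\big(\sigma_j^2(0)/\Gamma_j+\Gamma_j\big).$$
Since $\rho\ge L$, we get
$$\rho w_j^\delta-\mathcal L_jw_j^\delta\ge-\rho g_{ji}-b_j(0)^+-C\sigma_j^2(0)/\Gamma_j-C\Gamma_j.$$
The right side is at least $-C\delta$ for $j=i$. For every $j$ it is at least a constant $-M$ independent of $j$ and $\delta$.

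Fix $k\ne i$ and let $w_k^0=\Phi(\cdot,\gamma_{ik})-g_{ki}$. This function is smooth, and affine near $+\infty$ and near $-\infty$. Hence the profits
$$f_i=0,\qquad f_k=\rho w_k^0-\mathcal L_kw_k^0,\qquad f_j=-M\quad(j\ne i,k)$$
satisfy (A2). The difference $w_k^\delta-w_k^0$ is $O(\delta)$ in $C^2$ and is locally constant outside a fixed compact set. Therefore $\rho w_j^\delta-\mathcal L_jw_j^\delta\ge f_j-C\delta$ for all $j$. Lemmas 4.1 and 3.2 give $v_i\le w_i^\delta+C\delta/\rho$. Letting $\delta\to0$, we find $v_i(x)\le x^+$.

Never switching gives $v_i\ge0$ and, by Itô's formula, $v_k\ge w_k^0$. By (3.2), $v_i(x)\ge\Phi(x,\gamma_{ik})-\gamma_{ik}\ge x$. Hence $v_i(x)=x^+$. $\square$

**Proof of Theorem 2.2.**

**1.** Take $x_*=0$. Since $v'_{i,-}(0)=0$, the upper bound in (2.2) follows by integrating (2.1).

For the lower bound, choose $a\in(0,1]$ and $\lambda>0$ such that $v_i(-a)=0$ and
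$$f_j+\rho g_{ji}\le-\lambda\quad\text{on }[-a,a],\qquad j\ne i.$$
Let $0<r\le a$ and $\theta=\varepsilon\,\omega_i(0,r)>0$. The constant $\varepsilon\in(0,1)$ will not depend on $r$. On $[-a,r]$ set
$$z(x)=\theta\Big(x-\frac r2\Big),\qquad\delta(x)=\theta\Big(\frac r{16}+\frac{2x^2}a\Big),\qquad w_j(x)=\Phi\big(z(x),\gamma_{ij}+\delta(x)\big)-g_{ji}.$$
Lemma 4.1 gives $w_j\ge w_k-g_{jk}$, as well as
$$|w_j'|\le C\theta,\qquad|w_j''|\le C\theta+\frac{C\theta^2}{\gamma_{ij}+\delta(x)}.$$
Since $\sigma_j^2(x)\le2\sigma_j^2(0)+2L^2x^2$ and $\delta(x)\ge2\theta x^2/a$, we obtain
$$|\mathcal L_jw_j|\le C\theta+C\,\frac{\theta^2\sigma_j^2(0)}{\gamma_{ij}+\theta r/16}.$$
By the definition of $\omega_i$, each $j$ satisfies $\theta|\sigma_j(0)|\le2\varepsilon\sqrt{\gamma_{ij}}$ or $\theta\sigma_j^2(0)\le2\varepsilon r$. In both cases the last fraction is at most $32\varepsilon$.

Fix $\varepsilon$ so small that $|\mathcal L_jw_j|\le\lambda$ for all $j$ and $r$. Since $\Phi\ge0$, we get $\rho w_j-\mathcal L_jw_j\ge f_j$ for $j\ne i$. For the idle regime this inequality reads $w_i\ge0$, which also holds.

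Suppose that $v_i(r)\le\theta r/2$. Then $z+\delta\ge v_i$ at both $-a$ and $r$. At these two points,
$$w_j\ge z+\delta+g_{ij}\ge v_i+g_{ij}\ge v_j.$$
Lemma 3.2 gives $v_i\le w_i$ on $[-a,r]$. But on $[0,r/8]$,
$$z+2\delta\le\theta r\Big(\frac18-\frac12+\frac18+\frac1{16}\Big)<0,$$
so $w_i=0$ there. This contradicts the definition of an entry threshold. Hence $v_i(r)>\frac\varepsilon2\,r\,\omega_i(0,r)$.

**2.** Each gain $J(\cdot,i,\alpha)$ is affine or identically $-\infty$, so $v_i$ is convex. The functions $w_j(x)=\Phi(x/\rho,A)-g_{ji}$ satisfy $w_i\geq0$ and $\rho w_j-\mathcal L_jw_j\ge f_j+\rho A-C/A$ for $j\ne i$. For large $A$, Lemma 3.2 applies and shows that $v_i=0$ near $-\infty$.

From $x=0$, switch at once to a regime $j$ with $\sigma_j\ne0$, and return to $i$ for good at the first time $\tau$ when $X=-|\sigma_j|$. The gain is
$$E\int_0^\tau e^{-\rho t}X_t\,dt-\gamma_{ij}=\frac{e^{-\sqrt{2\rho}}}\rho|\sigma_j|-\gamma_{ij}.$$
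This is positive for some $j$, because $\inf_j\gamma_{ij}/\sigma_j^2=0$ and the volatilities are bounded. Hence $\{v_i=0\}=(-\infty,x_*]$ with $x_*<0$, and $f_j(x_*)+\rho g_{ji}=x_*<0$ for $j\neq i$.

**3.** Take $\mathbb I=\{0,1,\dots\}$, $i=0$ and $\sigma_0=c_0=0$. For $n\ge1$ put
$$r_n=2^{-n},\qquad\sigma_n^2=r_n/\psi(r_n)\le1,\qquad c_n=r_n\psi(r_n).$$
Let $g_{jk}=(c_j+c_k)/2$ for $j\ne k$. The $n$th term in $\omega_0(x,r)$ is $\psi(r_n)(1+r/r_n)$. It is always at least $\psi(r)$, and it is at most $3\psi(r)$ when $r_n\le r\le2r_n$. Thus $\psi\le\omega_0(x,\cdot)\le3\psi$ on $[0,1]$. Theorem 2.1 and parts 1 and 2 complete the proof. $\square$

## 5 Smooth fit across a Cantor set

From now on we work in the model (2.3)–(2.4). Put $h_0(x)=1+|x|$ and, for $n\ge1$,
$$V_n(x)=\sup_{\tau\text{ bounded}}E\big[e^{-\tau/2}h_{n-1}(x+\sigma_nW_\tau)\big],\qquad h_n=\max(h_{n-1},V_n-c_n).$$
These functions are convex, $1$-Lipschitz and at least $1$. Set
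$$D_n=V_n-h_{n-1},\qquad U_n=\{D_n>0\}.$$

We use two classical facts on optimal stopping (see [4]). First, $V_n$ is the smallest continuous majorant $V$ of $h_{n-1}$ with $\sigma_n^2V''\le V$ in the sense of distributions. Second, $\sigma_n^2V_n''=V_n$ on $U_n$.

Since $V_n$ is convex, the first fact shows that $V_n'$ is locally Lipschitz. It also gives
$$h_{n-1}\le h_n\le V_{n+1}\le V_n\le h_n+c_n,\qquad V_1(x)\le1+\sqrt{x^2+\sigma_1^2}.\tag{5.1}$$
Let $h=\lim_nh_n$. By (5.1),
$$h\le V_n\le h+c_n,\qquad U_{n+1}\subset U_n,\qquad h=h_{n-1}=V_n\ \text{ off }U_n.\tag{5.2}$$

**Lemma 5.1.** *We have $v_0=h$, $\ v_n=V_n-c_n/2$ and $v_\pm=\max(2\pm x,h-1)$. Moreover $h$ is $C^1$.*

**Proof.** Call the proposed functions $w_j$. They satisfy $|w_j-h|\le c_j/2$, hence $w_j\ge w_k-g_{jk}$. They also satisfy the differential inequalities of Lemma 3.2. So $v_j\le w_j$.

Conversely, $v_\pm\ge2\pm x$, so $v_0\ge h_0$. Suppose $v_0\ge h_{n-1}$. Then $v_n+c_n/2\ge h_{n-1}$ by (3.2), and (3.3) gives $v_n+c_n/2\ge V_n$. By (3.2) again, $v_0\ge V_n-c_n$, so $v_0\geq h_n$. Thus $v_0\ge h$, and then $v_\pm\ge h-1$. This proves $v_j=w_j$.

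Since $\gamma_{0n}=c_n$, Theorem 2.1 and (2.4) show that $h$ is $C^1$. $\square$

A *corner* of a convex function is a point where it is not differentiable. Say that a function $u$ has *type* $\pm$ at a point if $u=1\pm x$ nearby. Say that it has *type* $m\ge1$ at a point if the point lies in $U_m$ and $u=V_m-c_m$ nearby. In the latter case $\sigma_m^2u''=u+c_m>0$. Two such equations with different $m$ would force $u$ to be constant, which is impossible. So the type, where it exists, is unique and locally constant.

**Lemma 5.2.** *For every $n\ge1$:*

1. *Every corner of $h_{n-1}$ lies in $U_n$, and $|U_n|\le2\sigma_n^2$. Every component of $U_n$, and every component of $\{h_n>h_{n-1}\}$, contains a corner of $h_{n-1}$.*
2. *The function $h_n$ has finitely many corners. At every other point it has type $\pm$ or type $m\le n$.*

**Proof.** Statement 2 is true for $h_0$. Assume it for $h_{n-1}$. Away from corners, $h_0''=0$, while for $n\ge2$,
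$$0\le h_{n-1}''\le(h_{n-1}+1)/\sigma_{n-1}^2\le2V_n/\sigma_{n-1}^2.$$
Put $e_1=0$, and $e_n=2\sigma_n^2/\sigma_{n-1}^2\le1/2$ for $n\geq2$. On $U_n$, away from the corners of $h_{n-1}$, we get
$$\tfrac12\le(1-e_n)V_n\le\sigma_n^2D_n''\le V_n.\tag{5.3}$$

At a corner of $h_{n-1}$ the derivative of $D_n\ge0$ jumps downwards, so $D_n$ cannot vanish there. The function $V_n$ is convex and $1$-Lipschitz, with $V_n''\ge\sigma_n^{-2}$ on $U_n$. Hence $|U_n|\le2\sigma_n^2$. On each component of $\{D_n>0\}$ or of $\{D_n>c_n\}$, the function $D_n$ therefore has an interior maximum. By (5.3) it lies at a corner of $h_{n-1}$. This proves statement 1.

We have $h_n=h_{n-1}+(D_n-c_n)^+$, and $\{D_n=c_n\}$ is finite by (5.3). Where $D_n>c_n$, the function $h_n$ has type $n$. Where $D_n<c_n$, it agrees locally with $h_{n-1}$. Suppose $D_n(x)=c_n$. If $x$ is a corner of $h_{n-1}$, or if $D_n'(x)\ne0$, then $x$ is a corner of $h_n$. Otherwise $x$ is a local minimum of $D_n$, and $h_n$ has type $n$ there. $\square$

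**Proof of Theorem 2.3, part 1.** Let $K$ be the closed set of points at which $h$ has no type. Then $h$ is analytic off $K$. Since $h$ is $C^1$, Lemma 5.2 gives
$$h=h_n\text{ near }x\text{ for some }n\quad\Longrightarrow\quad x\notin K.\tag{5.4}$$
By (5.2), $K\subset\bar U_n$ for all $n$. Each $U_n$ is a finite union of intervals, of total length at most $2\sigma_n^2$. So $K$ is compact and has measure zero. It is nonempty, because the types near $-\infty$ and $+\infty$ differ.

Infinitely many types occur in every neighbourhood of a point of $K$. Otherwise, for some $n$, we would have $h=h_n$ on a dense subset of a neighbourhood, hence on all of it, contradicting (5.4). Therefore $K$ has no isolated point, and so it is a Cantor set. Since $h''\ge\sigma_m^{-2}$ at points of type $m$, the function $h''$ is unbounded near each point of $K$.

Fix $n$ and put $O_m=\{h_m>h_n\}$ for $m\ge n$. We claim that each component of $O_m$ contains a corner of $h_n$. This is trivial for $m=n$. Next, $O_{m+1}=O_m\cup\{h_{m+1}>h_m\}$, and each component of the last set contains a corner $z$ of $h_m$. If $z\in\bar O_m$, that component meets $O_m$. If not, then $h_m=h_n$ near $z$, so $z$ is a corner of $h_n$. The claim follows by induction.

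Hence $\{h>h_n\}=\bigcup_mO_m$ has finitely many components. The set $\{h=h_n\}$ thus has a finite boundary, and its interior misses $K$ by (5.4). So, for all but countably many $x\in K$, we have $h(x)>h_n(x)$ for every $n$.

At such a point, Lemma 5.1 shows that the numbers $v_j(x)-g_{0j}$, $j\ne0$, have supremum $v_0(x)$ and are all smaller than $v_0(x)$. From $(x,0)$, a control that never switches gains $0<v_0(x)$. Any other control makes its first switch at $x$, and is not optimal by the last assertion of Lemma 3.2. $\square$

We record that
$$K=\bigcap_n\bar U_n.\tag{5.5}$$
Indeed, if $x\notin K$, then on a fixed neighbourhood of $x$ we have $h_{n-1}=h$ for all large $n$, so $h_{n-1}$ has no corner there. But every point of $\bar U_n$ lies within $2\sigma_n^2$ of a corner of $h_{n-1}$.

We next give conditions under which every corner splits into exactly two. Put
$$\theta_0=2,\qquad\theta_n=\sqrt{2c_n}/\sigma_n,\qquad\ell_n=\sigma_n\sqrt{c_n}\qquad(n\ge1).$$
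Let $\mu$ be the measure $dh'$, which has no atoms. We write $A=A'e^{\pm\eta}$ for $e^{-\eta}A'\le A\le e^\eta A'$.

**Lemma 5.3.** *Suppose there are numbers $1/10\ge\eta_0\ge\eta_1\ge\dots>0$ such that*
$$\sigma_1\le\eta_1,\qquad\sigma_n\le\eta_n\sigma_{n-1}\ \ (n\ge2),\qquad\theta_n\le\tfrac12e^{-3\eta_{n-1}}\theta_{n-1}\ \ (n\ge1).\tag{5.6}$$
*Then $U_n$ has $2^{n-1}$ components, and each of them contains two components of $U_{n+1}$. Every component $B$ of $U_n$ satisfies*
$$\tfrac12\sigma_n^2\theta_{n-1}\le|B|\le4\sigma_n^2\theta_{n-1},\qquad\tfrac12\theta_{n-1}\le\mu(B)\le5\theta_{n-1}.\tag{5.7}$$

**Proof.** The set $U_1$ is an interval containing $0$, of length at most $2\sigma_1^2$. By (5.1), $1\le h\le V_n\le6/5$ on $\bar U_1$. We prove the following property by induction.

> $(P_n)$ At each corner $z$ of $h_n$, the jump of $h_n'$ is $\theta_n\sqrt{h(z)}\,e^{\pm\eta_n}$. If $n\ge1$, distinct corners are at least $2\eta_n\ell_n$ apart.

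Property $(P_0)$ holds because $1\le h(0)\le1+\sigma_1$. Assume $(P_{n-1})$. The jumps of $h'_{n-1}$ then lie between $0.9\,\theta_{n-1}$ and $2\theta_{n-1}$. Let $B$ be a component of $U_n$, and let $k\geq1$ be the number of corners of $h_{n-1}$ in $B$.

**1. There is only one corner.** Both $D_n$ and $D_n'$ vanish at the ends of $B$. So the integral over $B$ of the pointwise derivative $D_n''$ equals the sum of the $k$ jumps. By (5.3),
$$\tfrac12k\sigma_n^2\theta_{n-1}\le|B|\le4k\sigma_n^2\theta_{n-1}.$$
If $k\ge2$, then $n\ge2$, and $(P_{n-1})$ gives $|B|\ge2(k-1)\eta_{n-1}\ell_{n-1}\ge k\eta_{n-1}\ell_{n-1}$. This is impossible, since
$$4\sigma_n^2\theta_{n-1}\le4\sqrt2\,\eta_n^2\ell_{n-1}<\eta_{n-1}\ell_{n-1}.$$
Thus $B$ contains a single corner $z$, and the bounds on $|B|$ in (5.7) hold.

**2. The corner splits.** For $x,y\in\bar B$, we have $|V_n(y)-h(x)|\le c_n+|B|\le9\eta_n^2$. Since $e_n\le2\eta_n^2$, (5.3) gives, for $y\ne z$,
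$$e^{-2\eta_n}\le1-11\eta_n^2\le\frac{\sigma_n^2D_n''(y)}{h(x)}\le1+9\eta_n^2\le e^{2\eta_n}.$$
On $B$, the function $D_n$ is strictly increasing to the left of $z$ and strictly decreasing to the right. Multiply by $|D_n'|$ and integrate from the ends of $B$ to obtain
$$\sigma_n|D_n'(y)|=\sqrt{2h(x)D_n(y)}\;e^{\pm\eta_n}.\tag{5.8}$$
The two one-sided values of $|D_n'|$ at $z$ add up to the jump of $h'_{n-1}$. Taking $x=z$ in (5.8), and using $(P_{n-1})$ and (5.6), we find
$$\frac{2\sqrt{2D_n(z)}}{\sigma_n}\ge e^{-2\eta_{n-1}}\theta_{n-1}\ge2e^{\eta_{n-1}}\theta_n.$$
Hence $\sqrt{D_n(z)}\ge(1+\eta_n)\sqrt{c_n}$. So $D_n=c_n$ at exactly two points of $B$, one on each side of $z$. These are the corners of $h_n$ in $B$, and $h_n$ has no corner outside $U_n$. Formula (5.8) with $x=y$ gives the jumps required in $(P_n)$.

It also gives $|(\sqrt{D_n})'|\le1/\sigma_n$. So each new corner is at distance at least $\ell_n$ from the ends of $B$, and at least $\eta_n\ell_n$ from $z$. This proves $(P_n)$.

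**3. Conclusion.** Each component of $U_n$ contains one corner of $h_{n-1}$ and two corners of $h_n$. With Lemma 5.2 and $U_{n+1}\subset U_n$, this gives the number and nesting of the components. At the ends of $B$, (5.2) forces $h'=V_n'$. Hence $\mu(B)=\sigma_n^{-2}\int_BV_n$, which gives the remaining bounds in (5.7). $\square$

**Proof of Theorem 2.3, part 2.** Here
$$\ell_n=q^{n(p+2)/2},\qquad\theta_n=\sqrt2\,\ell_n^\beta,\qquad\sigma_n^2=\ell_n^{1-\beta},\qquad2^{-n}=\ell_n^{d_K}.$$
Condition (5.6) holds with $\eta_n=1/10$, because $\theta_n/\theta_{n-1}\le1/3<\frac12e^{-0.3}$. By (5.7), the components of $U_n$ have length $\asymp\ell_n$ and $\mu$-mass $\asymp\ell_n^\beta$.

*Hölder exponent.* Let $x\in K$ and let $r$ be small. Then $[x-r,x+r]$ contains a component of some $U_n$ with $\ell_n\asymp r$. This gives the lower bound on $h'(x+r)-h'(x-r)$. For the same $n$, we have $\omega_0(x,r)\le\theta_n+r/\sigma_n^2\le Cr^\beta$. The upper bound then follows from (2.1).

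*Dimension.* The covers of $K$ by the closed components of $U_n$ give $\dim K\le d_K$. Let $\nu$ be a weak limit point of the probability measures that give equal mass to the components of $U_m$, as $m\to\infty$. It is carried by $K$, by (5.5). An interval of length $\ell_n$ meets a bounded number of components of $U_n$, so its $\nu$-mass is at most $C2^{-n}=C\ell_n^{d_K}$. The mass distribution principle gives $\dim K\ge d_K$.

*Integrability.* We have $\mu(K)\le C2^n\theta_n\to0$, so $h'$ is absolutely continuous. Outside $\bar U_1$ we have $h''=0$. Almost everywhere on $U_n\setminus U_{n+1}$ we have $h''=h_n''\le C\sigma_n^{-2}$. Put
$$a_n=2^n\ell_n\sigma_n^{-2s}=\ell_n^{\,1-d_K-s(1-\beta)}.$$
Then $\int(h'')^s\le C\sum_na_n$, which is finite if $s<(1-d_K)/(1-\beta)$. Conversely, Jensen's inequality on each component gives $\int_{U_n}(h'')^s\ge a_n/C$. If $h''\in L^s_{\rm loc}$, the left side tends to zero. This forces $s<(1-d_K)/(1-\beta)$. $\square$

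**Proof of Theorem 2.3, part 3.** Take $\eta_n=2^{-n}/10$ and $\sigma_n=\eta_1\cdots\eta_n$. Define $\theta_n$ by equality in the last condition of (5.6), and set $c_n=\theta_n^2\sigma_n^2/2$. Then (2.4) and (5.6) hold, and $2^n\theta_n\ge2e^{-3/5}>1$. By (5.5) and (5.7),
$$\mu(K)=\lim_n\mu(\bar U_n)\ge\tfrac12\inf_n2^{n-1}\theta_{n-1}\ge\tfrac12.$$
Since $K$ has Lebesgue measure zero, $v_0'=h'$ is not locally absolutely continuous. $\square$

## Appendix: Proof of Lemma 3.1

Fix a control, and write $X^x$ for the state started at $x$. Since $\rho>2L+L^2$, we have $2xb_j(x)+\sigma_j^2(x)\le\rho x^2+C$. Itô's formula and Gronwall's lemma give the moment bound. In the same way, with $\lambda=4L+6L^2$,
$$E|X_t^x-X_t^y|^4\le e^{\lambda t}|x-y|^4.$$
Put
$$Y=X^{x+r}+X^{x-r}-2X^x,\qquad Q=\tfrac12\big(|X^{x+r}-X^x|^2+|X^{x-r}-X^x|^2\big).$$
Then $EQ_t^2\le e^{\lambda t}r^4$. For $\phi\in C^2$, Taylor's formula gives
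$$|\phi(X^{x+r})+\phi(X^{x-r})-2\phi(X^x)|\le\|\phi'\|_\infty|Y|+\|\phi''\|_\infty Q.\tag{A.1}$$
Applying (A.1) to $b_j$ and $\sigma_j$, we get
$$\frac d{dt}EY_t^2\le(3L+2L^2)EY_t^2+(L+2L^2)EQ_t^2,$$
and hence $EY_t^2\le e^{\lambda t}r^4$.

Controls with infinite expected cost may be discarded. For the others, the cost term in $J$ does not depend on $x$. Since $\rho>\lambda/2$, the estimates above and (A2) show that $J(\cdot,i,\alpha)$ is $C$-Lipschitz. Applying (A.1) to $f_j$ gives
$$J(x+r,i,\alpha)+J(x-r,i,\alpha)-2J(x,i,\alpha)\ge-Cr^2.$$
So $J(x,i,\alpha)+Cx^2$ is convex. Both properties pass to the supremum over $\alpha$. Finally, the moment bound gives $J(0,i,\alpha)\le C$ for every control, and $J(0,i,\alpha)\ge-C$ for the control that never switches. $\square$
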